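# Tight Bounds for Synthesizing Small Decision Trees for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a Markov decision process (MDP) is easier to inspect when it is a small decision tree. Andriushchenko, Češka, Junges and Macák proved that finding the best tree of a given shape is NP-hard, using unboundedly many state variables and actions and trees of linear depth. We show that one variable, two actions and logarithmic depth suffice, and that the problem cannot be approximated. Even if a tree of depth $\varepsilon\log n$ surely reaches the goal of a deterministic acyclic $n$-state MDP, it is NP-hard to find a tree with $n^{1-\varepsilon}$ nodes that reaches it with probability above $2^{-n^{1-\varepsilon}}$. For each fixed depth $k\ge2$, we solve the problem on arbitrary MDPs with $d$ variables and $a$ actions in $\tilde O((dn)^{2^k-1}a^{2^k})$ arithmetic operations. None of the three exponents can be lowered, even for approximation, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. Under the same assumption, we determine how much time is saved by returning a larger tree.

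## 1 Introduction

Markov decision processes (MDPs) model decisions with random outcomes. A policy that maximizes the probability of reaching a goal can be computed in polynomial time, but it comes as a table with one entry per state. Several tools therefore search for the best policy that a small decision tree (DT) can express [1,21,22]. *This paper determines how hard that search is, and how much easier it becomes if one accepts a larger or worse tree.*

*Illustrative example.* Take states numbered $1,\dots,2R$ by a single variable, and two actions. A run visits the pairs $(1,2),(3,4),\dots$ in turn and survives a pair only if it plays a prescribed action in the first state and the other action in the second. A table policy always survives. A DT with $m$ tests separates at most $m$ pairs. It treats both states of any other pair alike, so it survives that pair with probability at most $1/2$, even if it may toss a coin. Its value is at most $2^{m-R}$. Our reductions replace each pair by a computation that checks a solution stored in the tree.

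*Problem setup.* The *mapping problem* asks for a small DT that represents a given policy. The *synthesis problem* asks for a DT of maximum value among those of a given shape or depth. In the mapping problem, the two subtrees of a node can be chosen independently. With $n$ states and $d$ variables, plain recursion thus solves it for fixed depth $k$ in time $O((dn)^kn)$, and with one variable it suffices to sort the states. In the synthesis problem, the dynamics of the MDP couple the subtrees.

*State-of-the-art: Hardness.* Andriushchenko, Češka, Junges and Macák prove that synthesis is NP-hard [1, Thm. 3]. Their reduction follows Hyafil and Rivest [10]. It forces a single policy that is hard to map, and its depth and its numbers of variables and actions all grow at least linearly with $n$. Related tree-policy problems are also NP-hard [5,8]. These results do not determine the cost of a fixed depth, or exclude efficient algorithms that return much larger trees.

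*State-of-the-art: Algorithms.* OMDT [21] solves a mixed-integer program. dtPaynt refines abstractions of sets of DTs and is sound and complete [1, Thm. 4]. Its termination argument gives no better guarantee than model checking each candidate separately.

*Our approach.* We store a bit string in the variables, bounds and actions of a DT, and let the MDP run a branching program on that string. For the upper bounds, we halve the ranges of all bounds together and eliminate the states whose action is already settled.

*Contributions.* Consider trees with $r$ inner nodes and MDPs with $a$ actions, and put $K=(dn)^ra^{r+1}$. Depth $k$ corresponds to $r=2^k-1$.

1. Synthesis is NP-complete with one variable, two actions and depth $\varepsilon\log n$. It stays hard if the output may have $n^{1-\varepsilon}$ nodes and lose a factor $2^{n^{1-\varepsilon}}$ in value. With many variables, the output may even have *depth* $n^{1-\varepsilon}$ (Theorem 2).
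2. For $r\ge3$, synthesis takes $\tilde O(K)$ arithmetic operations, and a $(1-\eta)$-approximation takes $\tilde O(K)$ time (Theorem 5).
3. Time $O(K^{1-\varepsilon})$ would give an exponential speed-up for satisfiability of branching programs. For deterministic acyclic MDPs with one variable and two actions, a converse holds (Theorem 3).
4. Allowing $m$ nodes in the output reduces the work to $O(K/m^r)$ MDP solutions (Theorem 6). The same reduction gives a matching conditional lower bound.
5. Unconditionally, dtPaynt needs $\Omega(K/\log^rK)$ iterations in the worst case, whatever splitting rule it uses (Theorem 4).

## 2 Background and Problem Statement

We use the model of [1]. Logarithms are binary.

**Definition 1 (MDP).** An *MDP* $M=(S,s_0,Act,P)$ has a finite state set $S$, an initial state $s_0$, a finite action set $Act$, and a distribution $P(s,\alpha)$ on $S$ for each action $\alpha$ available in $s$. Each state has an available action. A set $G\subseteq S$ of goal states is given with $M$.

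A *policy* $\sigma$ selects an available action in each state. Its *value* $V(\sigma)$ is the probability of reaching $G$ from $s_0$. The maximum value $V(M)$ and a policy attaining it can be found in polynomial time by linear programming [18].

**Definition 2 (Simple MDP).** An MDP is *simple* if every action is available in every state and leads to a single successor, the only cycles are the self-loops of absorbing states, and $G$ consists of one absorbing state.

### 2.1 Representing Policies as Decision Trees

*States and predicates.* States are distinct valuations $s\colon\mathcal V\to\mathbb Z$ of a set $\mathcal V$ of variables. A *predicate* has the form $v\le b$ with $v\in\mathcal V$ and a *bound* $b\in\mathbb Z$. We write $n=|S|$, $d=|\mathcal V|$ and $a=|Act|$.

*The random action.* As in [1], policies may also use an extra action $\alpha_{\rm rand}$, which draws an available action uniformly. It is not counted in $Act$ or in Definition 2. Our lower bounds hold whether or not it is allowed.

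**Definition 3 (Decision tree).** A *DT* $\mathcal T$ of *shape* $T$ labels the inner nodes of the binary tree $T$ with predicates and its leaves with elements of $Act\cup\{\alpha_{\rm rand}\}$. A valuation goes left at a node if it satisfies the predicate, and right otherwise. Each state plays the action of the leaf it reaches, or $\alpha_{\rm rand}$ if that action is unavailable. The value of this policy is $V(\mathcal T)$. The *size* of $\mathcal T$ is its number of inner nodes.

Any two states are separated by a predicate. Hence any assignment of actions to $j\ge1$ states is represented by a DT of size at most $j-1$.

### 2.2 Problem Statement

A *template* $\mathbb T$ consists of a shape $T$ and a nonempty set of permitted labels for each node. Each set is either unrestricted or listed explicitly.

> **Fixed-tree synthesis problem:** Given $M$ and $\mathbb T$, find a DT permitted by $\mathbb T$ whose value is the maximum, $\mathrm{OPT}(\mathbb T)$.

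We write $\mathrm{OPT}(T)$ if all labels are permitted. *Bounded-depth synthesis* optimizes over all DTs of depth at most $k$. This is the case where $T$ is the complete tree of depth $k$, since a leaf can be expanded into a subtree with equal actions. The decision variants ask whether the optimum exceeds a given rational.

Throughout, $r$ is the size of $T$. A variable splits $S$ in at most $n+1$ ways, so for fixed $T$ there are $O(K)$ candidates, where
$$K=(dn)^r\,a^{r+1}.$$
The input lists all valuations and all nonzero transition probabilities, which are rational. Running times refer to a word RAM and omit the near-linear time needed to read the input and replace values and bounds by their ranks. The notation $\tilde O$ hides factors polylogarithmic in the input length. When $T$ is fixed, constants may depend on it.

## 3 Encoding Branching Programs as MDPs

A *branching program* $B$ on $N$ input bits is a directed acyclic graph with terminals *accept* and *reject* and $Z\ge1$ further nodes, one of which is the start. Each of these nodes reads one input bit and has an outgoing edge for each outcome. The program is *satisfiable* if some input leads to *accept*. Deciding this is the problem BP-SAT.

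All our lower bounds come from the following theorem.

**Theorem 1.** *(Proof in App. A.1.) Let $T$ have size $r\ge1$, and let $p,u,w\ge0$ and $R\ge1$ be integers. Let $B$ have $Z$ nodes and $N=r(p+u)+(r+1)w$ input bits, not all of which need be read. For every $n\ge3RZ2^p+2$ there is a simple MDP with $n$ states, $d=2^u$ variables and $a=2^{w+1}$ actions such that:*

1. *For each $x\in\{0,1\}^N$ there is a DT $\mathcal T_x$ of shape $T$, not using $\alpha_{\rm rand}$, whose value is $1$ if $B$ accepts $x$ and $0$ otherwise.*
2. *If $B$ is unsatisfiable, every DT of size $m$, of any shape, has value at most $2^{m-R}$.*

*The MDP can be built in time $\tilde O(n(d+a))$.*

The rest of this section gives the construction.

### 3.1 Storing an input in a tree

Put $q=2^p$. The variables are $v_y$ for $y\in\{0,1\}^u$. The actions are the bit strings $\alpha=(\alpha[0],\dots,\alpha[w])$. Parse an input $x$ as
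$$t_1,\dots,t_r\in\{0,\dots,q-1\},\qquad y_1,\dots,y_r\in\{0,1\}^u,\qquad z_0,\dots,z_r\in\{0,1\}^w.$$
Number the nodes of $T$ in symmetric order: leaf $0$, inner node $1$, leaf $1$, and so on up to inner node $r$ and leaf $r$. The *prototype* $\mathcal T^0_x$ labels inner node $i$ with
$$v_{y_i}\le(i-1)q+t_i,$$
and leaf $i$ with the action $(i\bmod2,\ z_i)$.

*Probes.* We recover $x$ by applying the prototype to the following valuations, called *probes*:
$$D_j(v_y)=j\quad(0\le j\le rq),\qquad Y_{i,h}(v_y)=(i-1+y[h])\,q\quad(1\le i\le r,\ 1\le h\le u).$$
A *labelling* $\lambda$ assigns an action in $Act$ to each probe. The *query* $(e,h)$ returns the bit $\lambda(e)[h]$.

*Query trees.* Each bit of $x$ gets a binary tree of at most $q$ queries.

- For $z_i[h]$, with $1\le h\le w$, output the answer to $(D_{iq},h)$.
- For $y_i[h]$, output $1$ iff $(Y_{i,h},0)$ returns $i\bmod2$.
- For a bit of $t_i$, find $t_i$ by binary search and output that bit. Here "$t_i<j$", for $1\le j<q$, is taken to be true iff $(D_{(i-1)q+j},0)$ returns $i\bmod2$.

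On any labelling $\lambda$, these trees output some string $x(\lambda)$. Replace each node of $B$ by a copy of the query tree for the bit it reads. The resulting program $B'$ has at most $Zq$ query nodes and accepts $\lambda$ iff $B$ accepts $x(\lambda)$.

### 3.2 Running the program

*Transitions.* The MDP runs $B'$ in $R$ consecutive *rounds*. To penalize $\alpha_{\rm rand}$, it asks every query twice. It has a state $(\rho,g,c)$ for each round $0\le\rho<R$, query node $g$, and $c\in\{\star,0,1\}$. Suppose $g$ asks $(e,h)$. We call $e$ the *probe of* these states.

- From $(\rho,g,\star)$, action $\alpha$ leads to $(\rho,g,\alpha[h])$.
- From $(\rho,g,c)$ with $c\in\{0,1\}$, action $\alpha$ leads to a sink if $\alpha[h]\ne c$. Otherwise it follows the $c$-edge of $g$.

An edge to a query node $g'$ leads to $(\rho,g',\star)$, and an edge to *reject* leads to the sink. An edge to *accept* leads to the start of the next round, or to the goal after the last round. The initial state is the start of round $0$.

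*Valuations.* Put $L=3Zq$ and fix an injective numbering $\iota(g,c)\in\{0,\dots,L-1\}$. The state $s=(\rho,g,c)$ with probe $e$ has
$$s(v)=L\,\bigl(R\,e(v)+\rho\bigr)+\iota(g,c)\qquad(v\in\mathcal V).\tag{1}$$
These valuations are distinct, because $s(v)\bmod RL$ determines $s$. Add unreachable states to bring the total to $n$. These states, the goal and the sink are absorbing and get the constant valuations $-1,-2,\dots$.

Finally, $\mathcal T_x$ is the prototype $\mathcal T_x^0$ with each bound $b$ replaced by $RL(b+1)-1$.

## 4 Fixed-tree Synthesis Problem

We first give lower bounds for all algorithms, then one for abstraction refinement, and then the matching algorithms.

### 4.1 Problem Complexity

**Theorem 2.** *(Proof in App. A.2.) Fix $0<\varepsilon\le1/2$. Given a simple MDP with two actions and a depth $k\le\varepsilon\log n$, it is NP-hard to distinguish the case that a DT of depth $k$ has value $1$ from*

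*(a) the case that every DT of size at most $n^{1-\varepsilon}$ has value at most $2^{-n^{1-\varepsilon}}$, even with one variable;*

*(b) the case that every DT of depth at most $n^{1-\varepsilon}$ has value at most $2^{-n^{1-\varepsilon}}$, with $n+1$ variables.*

*The decision variants of fixed-tree and bounded-depth synthesis are NP-complete, already for simple MDPs with one variable and two actions.*

The parameters are essentially the best possible. Size and depth $n-1$ suffice for every policy. In a positive instance, the single leaf $\alpha_{\rm rand}$ has value at least $2^{-n}$. For $k=o(\log n)$, such instances can be solved by enumeration in time $2^{n^{o(1)}}$.

*Remark 1 (Discounted rewards).* In this reduction all paths to the goal have the same length. Paying reward $1$ on entering the goal and discounting therefore scales all values by one positive factor. So the approximation gaps also hold for discounted rewards, with any discount factor in $(0,1)$.

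**Fixed shapes.** For fixed $T$ the problem is polynomial, and we ask for the exponent. Let $0\le\delta<1$ and $m=\lfloor rn^\delta\rfloor$. The problem $\mathrm{Gap}_\delta(T)$ is to distinguish, for a simple MDP, between two cases:

- $\mathrm{OPT}(T)=1$;
- every DT of size at most $m$ has value at most $2^{-m}$.

Such a DT can be evaluated by backward induction in time $\tilde O(an^2)$. With that overhead, any algorithm that returns a DT of size at most $m$ and value above $2^{-m}$ whenever $\mathrm{OPT}(T)=1$ decides $\mathrm{Gap}_\delta(T)$.

**Theorem 3.** *(Proof in App. A.3.) Fix a shape $T$ of size $r\ge1$ and $0<\theta\le1$.*

*(a) Fix rationals $0\le\delta<1$ and $\beta,\gamma\ge0$, and put*
$$E=(1-\delta+\beta)\,r+\gamma\,(r+1).$$
*Suppose $\theta E>1+\max(\beta,\gamma)$. If $\mathrm{Gap}_\delta(T)$ can be decided in time $O(n^{\theta E})$ when $d\le n^\beta$ and $a\le2n^\gamma$, then BP-SAT can be decided in time $2^{\theta N}\mathrm{poly}(Z)$.*

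*(b) Suppose BP-SAT can be decided in time $O(2^{\theta N}Z^c)$, where $c\ge1$. Then, for simple MDPs with one variable and two actions, whether $\mathrm{OPT}(T)=1$ can be decided in time $\tilde O(n^{\theta r+c})$.*

For the largest permitted $d$ and $a$ we have $n^E=\Theta(K/m^r)$. The side condition in (a) says that the running time exceeds the input size.

Theorem 3 is unconditional. To read it as a lower bound, we use the following assumption, of the kind introduced by Abboud et al. [2].

> **Hypothesis BP:** There is no $\theta<1$ for which BP-SAT can be decided in time $2^{\theta N}\mathrm{poly}(Z)$.

We do not use the Exponential Time Hypothesis or its strong form, which were recently refuted [17] (see also [15]). To our knowledge, Hypothesis BP remains open.

**Corollary 1.** *The following are equivalent.*

1. *Hypothesis BP holds.*
2. *For all $k\ge2$ and $\varepsilon>0$, no $O(n^{2^k-1-\varepsilon})$-time algorithm decides whether a simple MDP with one variable and two actions has a DT of depth $k$ and value $1$.*

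*Proof.* If (2) fails, apply Theorem 3(a) with $\delta=\beta=\gamma=0$ and $\theta<1$ close to $1$. If (1) fails, apply Theorem 3(b) with $k$ so large that $\theta r+c<r-1$. ∎

Under Hypothesis BP, depth $3$ thus needs time $n^{7-o(1)}$ and depth $4$ needs $n^{15-o(1)}$, on MDPs whose mapping problem is solved by sorting. Taking $\beta>0$ or $\gamma>0$ shows that the exponents of $d$ and $a$ in $K$ cannot be lowered either.

### 4.2 Abstraction Refinement

For a set $\mathcal F$ of DTs, let $M(\mathcal F)$ be the sub-MDP that keeps in each state the actions played there by some member of $\mathcal F$. The dtPaynt loop [1, Alg. 1] handles one set per iteration. It discards the set if $V(M(\mathcal F))$ does not exceed the best value found, or if a member of $\mathcal F$ implements the optimal policy computed for $M(\mathcal F)$. Otherwise it splits the set.

**Theorem 4.** *(Proof in App. A.4.) Fix $T$ of size $r\ge1$. For all powers of two $d\ge1$ and $a\ge2$, there are arbitrarily large simple MDPs with $\mathrm{OPT}(T)\le1/2$ and the following property. If sets $\mathcal F_1,\dots,\mathcal F_J$ together induce all policies of DTs of shape $T$, and $V(M(\mathcal F_j))<1$ for all $j$, then*
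$$J=\Omega(K/\log^rK).$$
*In particular, dtPaynt needs that many iterations under every splitting rule and search order.*

### 4.3 Recursive State Elimination

Evaluating each candidate by Gaussian elimination takes $O(Kn^3)$ operations. We remove the factor $n^3$ by sharing work between candidates with similar bounds.

*Boxes.* Fix a permitted variable $v_i$ for each inner node $i$ and a permitted action for each leaf. Sort the permitted bounds of node $i$, keeping only one for each subset of $S$ that they select. A *box* $I=I_1\times\dots\times I_r$ picks a nonempty interval of each list, and so describes a set of DTs. Put
$$U_i=\{s\in S:\min I_i<s(v_i)\le\max I_i\},\qquad U(I)=U_1\cup\dots\cup U_r.$$
A state outside $U(I)$ reaches the same leaf in all DTs of the box.

To *split* $I$, take for each nonempty $U_i$ a median element $\bar b$ of the multiset $\{s(v_i):s\in U_i\}$. Divide $I_i$ into the bounds below $\bar b$ and the rest. This gives at most $2^r$ sub-boxes.

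*Systems.* A *system* $C$ has a set $X\subseteq S$ and three extra states, *init*, *goal* and *sink*. It has one row $\mu_{\rm init}$ and a row $\mu_{s,j}$ for each $s\in X$ and each leaf $j$. A row is a nonzero, nonnegative vector indexed by $X\cup\{\text{goal},\text{sink}\}$. A map $\varphi$ from states to leaves selects one row for each state of $X$. Normalizing the rows gives a Markov chain in which *goal* and *sink* are absorbing. Let $\mathrm{val}(C,\varphi)$ be its probability of reaching *goal* from *init*.

The initial system $C_0$ has $X=S$, and $\mu_{\rm init}$ is the point mass at $s_0$. For $s\in G$, all rows are the point mass at *goal*. For other $s$, the row $\mu_{s,j}$ is the distribution of the action that $s$ plays if it reaches leaf $j$. If $\varphi$ is the leaf map of a DT $\mathcal T$, then $\mathrm{val}(C_0,\varphi)=V(\mathcal T)$.

*Elimination.* To eliminate $s$ with leaf $j$, let $\nu$ be $\mu_{s,j}$ without its entry at $s$. If $\nu=0$, replace it by the point mass at *sink*. Put $W=\sum_t\nu(t)$. Remove $s$ and replace each remaining row $\mu$ by
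$$\mu'(t)=\mu(t)+\mu(s)\,\nu(t)/W\qquad(t\ne s).\tag{2}$$

**Algorithm 1: Synthesis by recursive elimination**

```
for each permitted choice of node variables and leaf actions:
    Search(box of all listed bounds, C0)
return the DT with the largest recorded value

Search(I, C):
    eliminate each state of X outside U(I), with the leaf it reaches in I
    if U(I) is empty:
        record a DT of I with value μ_init(goal) / (μ_init(goal) + μ_init(sink))
    else:
        for each sub-box I' of the split of I:  Search(I', copy of C)
```

**Theorem 5.** *(Proof in App. A.5.) Fix $T$ of size $r\ge3$. For every MDP and every template $\mathbb T$ of shape $T$:*

*(a) Algorithm 1 returns an optimal DT. It uses $O(K)$ arithmetic operations if $r\ge4$, and $O(K\log n)$ if $r=3$.*

*(b) For fixed $0<\eta<1$, a floating-point implementation returns a permitted DT of value at least $(1-\eta)\,\mathrm{OPT}(\mathbb T)$ in time $\tilde O(K)$.*

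Part (b) accounts for the length of the numbers, so it matches Theorem 3 in the same machine model.

**Trading size for time.** We can also stop splitting early, solve the remaining choices as an ordinary MDP, and store them in extra nodes.

**Theorem 6.** *(Proof in App. A.6.) Fix $T$ of size $r\ge1$. Given an MDP, a template $\mathbb T$ of shape $T$, and $2r\le m\le n$, one can compute a DT of size at most $m$ and value at least $\mathrm{OPT}(\mathbb T)$ by solving $O(K/m^r)$ sub-MDPs. The work per sub-MDP is polynomial, of degree independent of $r$.*

For $m=\lfloor rn^\delta\rfloor$, this is $O(n^E)$ sub-MDPs. Under Hypothesis BP, Theorem 3(a) shows that the resulting exponent is optimal up to an additive constant independent of $r$. This remains so if the algorithm may also lose any factor smaller than $2^m$ in value.

## 5 Related Work

The closest work, [1], and the hardness results of [5,8] were discussed in the introduction.

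*Fitting and compressing trees.* Minimizing a DT is hard to approximate within any constant factor [19]. However, smallest DTs for labelled data can be found in polynomial time in every fixed dimension [12]. Theorem 2(a) shows that synthesis is hard already in dimension one. The dtControl tools [3,11] represent optimal or nearly optimal policies by heuristically built trees, with no guarantee on size.

*Origins of the lower-bound techniques.* Forcing several states to share an action is the basis of Littman's hardness proof for memoryless policies under partial observation [13]. Lusena et al. [14] prove inapproximability in that setting. There the sharing is part of the input, whereas here it must follow from the size of the tree. Grouping input bits into a few large choices goes back to Williams [20], and the use of branching programs to [2].

*Origins of the algorithms.* Subtraction-free state elimination is due to Grassmann et al. [9], and our error analysis follows the idea of O'Cinneide [16]. Recursively contracting the settled part of an instance is known from [6,7]. The sub-MDPs in Theorem 6 are a coarse form of the abstraction in [1,4].

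## 6 Conclusion

Synthesis is inapproximable even where mapping is trivial. Under Hypothesis BP, its cost at every depth $k\ge2$ is essentially the number of candidate trees. The exact exponent remains open for shapes with at most two inner nodes, as does the additive constant in the trade-off of Theorem 6. We have not implemented the algorithms. It would be interesting to combine Algorithm 1 with the pruning of dtPaynt.

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\lambda_x$ be the labelling that $\mathcal T_x^0$ induces on the probes. Then $x(\lambda_x)=x$.*

*Proof.* Leaf $j$ lies in the right subtree of its ancestor $i$ iff $i\le j$. So a valuation that violates exactly the predicates of nodes $1,\dots,j$ reaches leaf $j$.

The bound of node $i$ lies in $[(i-1)q,\,iq-1]$. Hence $D_{iq}$ reaches leaf $i$, and $z_i$ is read correctly.

A probe with all coordinates in $[(i-1)q,\,iq]$ violates the predicates before node $i$ and satisfies those after it. It therefore reaches leaf $i$ if it violates predicate $i$, and leaf $i-1$ otherwise. Bit $0$ of its action equals $i\bmod2$ exactly in the first case. Now $Y_{i,h}$ violates predicate $i$ iff $y_i[h]=1$, and $D_{(i-1)q+j}$ violates it iff $t_i<j$. So $y_i$ and $t_i$ are read correctly. ∎

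Call a round *uniform* under a policy if any two of its states with the same probe get the same action, possibly $\alpha_{\rm rand}$.

**Lemma 2.** *If $B$ is unsatisfiable, a policy with at least $j$ uniform rounds has value at most $2^{-j}$.*

*Proof.* The value is the product of the probabilities of passing the individual rounds. Consider a uniform round. Let $\lambda$ give each probe the action of its states in that round, with an arbitrary element of $Act$ for probes that are unused or get $\alpha_{\rm rand}$. Since $B$ rejects $x(\lambda)$, the program $B'$ rejects $\lambda$.

The run follows this rejecting computation until it first meets a query whose probe gets $\alpha_{\rm rand}$. If it meets none, it ends in the sink. Otherwise the two readings of that query are independent uniform bits, and the run enters the sink with probability $1/2$. So the round is passed with probability at most $1/2$. ∎

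*Part 1.* By (1), a state $s$ with probe $e$ has $\lfloor s(v)/(RL)\rfloor=e(v)$. Thus $s(v)\le RL(b+1)-1$ iff $e(v)\le b$, and $\mathcal T_x$ plays $\lambda_x(e)$ in $s$. Every round simulates $B'$ on $\lambda_x$. By Lemma 1, it is passed iff $B$ accepts $x$.

*Part 2.* Say that the predicate $v\le b$ *touches* round $\lfloor b/L\rfloor\bmod R$. Suppose it does not touch round $\rho$. All states $s$ of that round with probe $e$ have
$$\lfloor s(v)/L\rfloor=R\,e(v)+\rho\ne\lfloor b/L\rfloor,$$
so they lie on the same side of $b$. A DT of size $m$ leaves at least $R-m$ rounds untouched, and these are uniform. Lemma 2 gives the claim.

The construction writes $d$ values and $a$ successors per state, each in polylogarithmic time. ∎

### A.2 Proof of Theorem 2

Decreasing $\varepsilon$ strengthens the claim, so let $\varepsilon=1/c$ for an integer $c\ge2$.

*Reduction.* Take a CNF formula with $\ell\ge1$ literal occurrences and no empty clause. Let $B$ read the literals in order, remember whether the current clause is satisfied, and reject at the end of an unsatisfied clause. Then $Z\le2\ell$, and every accepting path has length $\ell$.

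Let $T$ be the complete tree of depth $k=\lceil\log(\ell+1)\rceil$, so that $\ell\le r$ and $r+1\le2\ell$. Apply Theorem 1 with
$$p=1,\quad u=w=0,\quad n=(26\ell^2)^c,\quad m=n^{1-\varepsilon}=(26\ell^2)^{c-1},\quad R=(r+1)m.$$
There are $N=r\ge\ell$ input bits, enough for the variables of the formula. Moreover,
$$6RZ+2\le24\ell^2m+2\le n\qquad\text{and}\qquad k\le\log(2\ell)\le\varepsilon\log n.$$
The MDP has one variable, two actions and size polynomial in $\ell$. Every query tree is a single query, so all paths to the goal have length $2\ell R$, as used in Remark 1.

*Part (a).* If the formula is satisfiable, some $\mathcal T_x$ has value $1$. Otherwise every DT of size at most $m$ has value at most $2^{m-R}\le2^{-m}$.

*Part (b).* Keep the transitions and change the valuations. One variable $v$ holds the value of the state's probe, or $-1$ in absorbing states. For each state $s$, a further variable $v_s$ is $1$ in $s$ and $0$ elsewhere. If $x$ satisfies the formula, the prototype $\mathcal T_x^0$ on $v$ has value $1$.

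Suppose the formula is unsatisfiable, and take a DT of depth at most $m$. For a probe $e$, consider the path of the valuation that has $v=e$ and all other variables $0$. A state $s$ with probe $e$ follows this path unless $v_s$ is tested on it. So at most $m$ states with probe $e$ deviate.

Only the $r$ probes $D_1,D_3,\dots,D_{2r-1}$ can be queried. Hence at most $rm$ rounds contain a deviating state, and at least $m$ rounds are uniform. Lemma 2 does not depend on the valuations and bounds the value by $2^{-m}$.

*NP-completeness.* Since $r\le n^\varepsilon\le m$, part (a) gives hardness of both decision variants with threshold $1/2$. For membership, guess a DT and solve its Markov chain. Unrestricted bounds can be taken to be state values or one less than the smallest such value. In the bounded-depth variant, deleting tests that do not split the arriving states leaves size at most $n-1$. ∎

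### A.3 Proof of Theorem 3

*Part (a).* Let $B$ have $N$ input bits and $Z$ nodes. Put
$$\tau=\frac{N+3r+1}{E},\qquad p=\lfloor(1-\delta)\tau\rfloor,\qquad u=\lfloor\beta\tau\rfloor,\qquad w=\lfloor\gamma\tau\rfloor.$$
Then $r(p+u)+(r+1)w\ge E\tau-(3r+1)=N$, and we add unread input bits to obtain equality. Let $n$ be the least power of two with
$$n\ge2^\tau(8rZ)^{1/(1-\delta)},$$
and put $R=2m$, where $m=\lfloor rn^\delta\rfloor$. Theorem 1 applies, since
$$3RZ2^p+2\le8rZ\,2^{(1-\delta)\tau}\,n^\delta\le n.$$
The MDP has $d=2^u\le n^\beta$ and $a=2^{w+1}\le2n^\gamma$. If $B$ is satisfiable, then $\mathrm{OPT}(T)=1$. Otherwise every DT of size at most $m$ has value at most $2^{m-R}=2^{-m}$.

Building and reading the MDP takes time $\tilde O(n^{1+\max(\beta,\gamma)})=O(n^{\theta E})$. The total time is therefore
$$O(n^{\theta E})=2^{\theta E\tau}\,\mathrm{poly}(Z)=2^{\theta N}\mathrm{poly}(Z).$$

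*Part (b).* The case of an absorbing initial state is trivial. If a DT has value $1$, all its paths of positive probability end in the goal. Replacing $\alpha_{\rm rand}$ by an action in $Act$ keeps one of these paths, so we may ignore $\alpha_{\rm rand}$.

Replace the state values by their ranks $1,\dots,n$. A DT of shape $T$ is then described by $N=r\lceil\log(n+1)\rceil+r+1$ bits. For a fixed state $s$, a branching program with $O(\log n)$ nodes compares a bound with the rank of $s$, starting from the most significant bit. Arrange these programs along $T$ and read the action bit at each leaf. This computes the action of $s$ with $O(\log n)$ nodes.

Do this for each non-absorbing state, and link each outcome to the program of the corresponding successor. The goal becomes *accept*, and the other absorbing states become *reject*. The result is acyclic, has $O(n\log n)$ nodes, and is satisfiable iff $\mathrm{OPT}(T)=1$. Since $2^N=O(n^r)$, the time bound follows. ∎

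### A.4 Proof of Theorem 4

Write $d=2^u$ and $a=2^{w+1}$. Take any $p\ge1$, and put $N=r(p+u)+(r+1)w$. Let $B$ read each input bit twice in succession. It accepts as soon as two such readings differ, and rejects if none do. It has $Z=3N$ nodes and is unsatisfiable. Theorem 1 with $R=r+1$ and $n=9(r+1)N2^p+2$ gives $\mathrm{OPT}(T)\le1/2$.

Suppose a set $\mathcal F$ induces the policies of both $\mathcal T_x$ and $\mathcal T_{x'}$, where $x\ne x'$. Consider the policy that follows $\mathcal T_x$ in the query trees of the first readings of $B$, and $\mathcal T_{x'}$ elsewhere. This is a policy of $M(\mathcal F)$. By Lemma 1, the first readings return bits of $x$ and the second readings return bits of $x'$. So every round accepts, and $V(M(\mathcal F))=1$.

Each $\mathcal F_j$ thus accounts for at most one $x$, and
$$J\ge2^N=(2^pd)^r(a/2)^{r+1}.$$
Since $2^p=\Omega(n/N)$ and $N\le\log K$, this is $\Omega(K/\log^rK)$.

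Every set discarded by dtPaynt satisfies $V(M(\mathcal F))\le\mathrm{OPT}(T)<1$, and the discarded sets cover its initial set. That set uses state values as bounds. It induces the policy of each $\mathcal T_x$, because each bound of $\mathcal T_x$ can be rounded down to a value that its variable takes. The count above therefore applies to the discarded sets. ∎

### A.5 Proof of Theorem 5

**Lemma 3.** *A split partitions the box into nonempty sub-boxes and at least halves every $|U_i|$. Moreover, $|I_i|\le|U_i|+1$.*

*Proof.* Both parts of $I_i$ are nonempty because $\min I_i<\bar b\le\max I_i$. For the lower part, the new $U_i$ contains only states of the old one with $s(v_i)<\bar b$. For the upper part, it contains only those with $s(v_i)>\bar b$. Either group is at most half of $U_i$. For the last claim, any two consecutive listed bounds $b<b'$ admit a state with $b<s(v_i)\le b'$. ∎

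**Lemma 4.** *Eliminating $s$ with leaf $j$ preserves the sums of the remaining rows. It preserves $\mathrm{val}(C,\varphi)$ whenever $\varphi(s)=j$.*

*Proof.* Summing (2) over $t\ne s$ gives the first claim. If $s$ only loops, redirecting it to *sink* does not affect reaching *goal*. Otherwise $s$ is left almost surely, with exit distribution $\nu/W$. In either case, (2) describes the chain observed outside $s$. ∎

*Part (a).* Each call maintains that $U(I)\subseteq X$, and that $\mathrm{val}(C,\varphi)=V(\mathcal T)$ for each DT $\mathcal T$ of the box with leaf map $\varphi$. This holds initially. It is preserved by Lemma 4, and because $U(I)$ shrinks in a split. When $U(I)$ is empty, the box is a single DT by Lemma 3, and $X$ becomes empty. The recorded quotient is then its value. So every candidate is evaluated correctly.

By Lemma 3, the recursion has levels $\ell=0,\dots,\lfloor\log n\rfloor+1$ at most. Level $\ell$ has at most $2^{r\ell}$ calls, each receiving a system with $|X|\le2rn/2^\ell$. A call takes $O((|X|+1)^3)$ operations, including splitting and copying. The total is
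$$O\Bigl(\sum_\ell2^{r\ell}\,(n/2^\ell)^3\Bigr),$$
which is $O(n^r)$ for $r\ge4$ and $O(n^3\log n)$ for $r=3$. The outer loop has at most $d^r(a+1)^{r+1}$ iterations. The distributions of $\alpha_{\rm rand}$ are computed once, in $O(an^2)$ operations. This proves (a).

**Lemma 5.** *Multiplying each entry of a system by its own factor in $[2^{-\kappa},2^\kappa]$ changes $\mathrm{val}(C,\varphi)$ by a factor within $2^{\pm2(n+1)\kappa}$.*

*Proof.* Change the at most $n+1$ rows of the chain one at a time. Let $\mu$ be the row being changed and $s$ its state. Starting from $t$, let $f(t)$ be the probability of reaching *goal* without visiting $s$, and $h(t)$ the probability of never visiting $s$. In particular $f(s)=h(s)=0$. Neither function depends on $\mu$.

The probability $x$ of reaching *goal* from $s$ satisfies
$$x\sum_t\mu(t)=\sum_t\mu(t)\bigl(f(t)+(1-h(t))\,x\bigr),\qquad\text{so}\qquad x=\frac{\sum_t\mu(t)f(t)}{\sum_t\mu(t)h(t)}.$$
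If the denominator vanishes, $s$ is recurrent and $x=0$ before and after the change. Otherwise $x$ changes by a factor within $2^{\pm2\kappa}$. The same then holds for $\mathrm{val}(C,\varphi)=f(\text{init})+(1-h(\text{init}))\,x$. ∎

*Part (b): accuracy.* Use $b$-bit mantissas and, for now, unbounded exponents. The algorithm only adds, multiplies and divides nonnegative numbers. Building $C_0$, or performing one elimination, is therefore the same as doing that step exactly and then multiplying each entry by a factor within $2^{\pm\kappa}$, where $\kappa=O((n+a)2^{-b})$. Zero entries stay zero, and positive entries stay positive.

Choose $b=O(\log(2na/\eta))$ such that $6(n+1)^2\kappa\le\eta$. A branch of the recursion has $n+1$ such rounding steps, followed by one quotient. By Lemmas 4 and 5, each recorded value is correct up to a factor within $2^{\pm3(n+1)^2\kappa}$. The returned DT thus has value at least $2^{-\eta}\,\mathrm{OPT}(\mathbb T)\ge(1-\eta)\,\mathrm{OPT}(\mathbb T)$.

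*Part (b): exponents.* Row sums change only by rounding, so they stay in $[1/2,2]$. In particular $W\le2$. It remains to bound positive entries from below. Let $\pi$ be the least positive entry of the exact $C_0$.

By induction on (2), a positive entry $\mu(t)$ is witnessed by a walk from that row to $t$ through eliminated states. Its edges are positive entries of the rows of $C_0$ used along the way, or edges to *sink* introduced by an elimination. Removing cycles makes the interior states distinct, leaving at most $n+1$ edges.

Follow the product of the stored entries along this path during the computation, skipping states already eliminated. An edge to *sink* that is not yet introduced counts as $1$. The product starts at $\pi^{n+1}$ or more. By (2) and $W\le2$, each exact elimination at worst halves it. All roundings together lose at most a factor $2^{(n+1)^2\kappa}\le2$. Hence
$$\mu(t)\ge(\pi/2)^{n+1}.$$
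Since $\log(1/\pi)$ is polynomial in the input length, exponents need only logarithmically many bits. Each operation takes polylogarithmic time, and (b) follows from the count in (a). ∎

### A.6 Proof of Theorem 6

Put $h=\lfloor m/r\rfloor-1$. Since $m\ge2r$, we have $h\ge1$ and $h\ge m/(3r)$. For each choice of node variables and leaf actions, split the initial box for $\lceil\log(n/h)\rceil$ levels. By Lemma 3, this gives at most $(2n/h)^r$ boxes, each with $|U_i|\le h$ for all $i$. In total there are $O(K/m^r)$ boxes.

For one box, replace each inner node $i$ by two tests that route a state as follows:

- if $s(v_i)\le\min I_i$, to the left subtree;
- if $s(v_i)>\max I_i$, to the right subtree;
- otherwise, to a new leaf.

A state that reaches an original leaf reaches the same leaf in every DT of the box. Fix its action accordingly, and leave all other states unrestricted. The resulting sub-MDP admits the policy of every DT in the box. Its optimal policy $\sigma$ is therefore at least as good as all of them.

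The new leaf at node $i$ receives only states of $U_i$. Replace it by a DT of size at most $h-1$ that represents $\sigma$ on those states. The whole DT induces $\sigma$ and has size at most
$$2r+r(h-1)=r(h+1)\le m.$$
The best of these DTs, over all boxes, has value at least $\mathrm{OPT}(\mathbb T)$. ∎
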